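# Training error estimates for POD-DL-ROMs with feature-linear latent coordinates: polynomial-time gradient descent, and an exponential gain from the encoder under gradient noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A POD-DL-ROM is trained together with an encoder that is discarded afterwards. The resulting model is an ordinary POD+DNN, so approximation theory cannot explain what the encoder is for. We prove that it can change the complexity of training. Suppose that *(i)* the reduced solution manifold has bi-Lipschitz coordinates in $\mathbb R^k$, and *(ii)* these coordinates are linear in $d$ given features of the parameters and time, up to an inverse-polynomial error. Take three suitably scaled, randomly initialized ELU networks, with a latent dimension depending only on $k$. Then gradient descent on the POD-DL-ROM loss reaches test error $\varepsilon$ in the POD coefficients, on average over its iterates. For fixed $k$, the numbers of weights, iterations and snapshots are polynomial in $d$, the POD dimension, the Lipschitz constants and $1/\varepsilon$, for every parameter distribution. We then exhibit linear transport problems with $p$ parameters that satisfy (i) and (ii). When per-example gradients carry Gaussian noise of a specified size, a POD-DL-ROM learns them from polynomially many snapshots, whereas every architecture trained on the supervised squared loss needs $e^{\Omega(p)}$.

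**Keywords** Reduced order modeling, parametrized PDEs, autoencoders, training error, gradient descent, lower bounds

## 1 Introduction

Non-intrusive reduced order models (ROMs) learn the map $(\mu,t)\mapsto u(\mu,t)$ of a parametrized PDE from snapshots. In the POD+DNN approach, the snapshots are compressed by proper orthogonal decomposition (POD), and a neural network is fitted to the POD coefficients $q$ by least squares. A POD-DL-ROM [2] writes this network as $\Psi\circ\phi$, with a reduced network $\phi$ and a decoder $\Psi$. It also trains an encoder $\Psi'$, through a penalty on the mismatch between $\phi(\mu,t)$ and $\Psi'(q)$.

Brivio, Fresca, Franco and Manzoni [1] bounded the size of an accurate POD-DL-ROM under a *perfect embedding* assumption, namely that an exact autoencoder exists. They observed that their network is itself a POD+DNN, and attributed the practical difference between the methods to the way they are trained. The training error, however, lies outside their analysis. This leaves two questions. Does gradient descent find an accurate POD-DL-ROM? Can the encoder achieve something that supervised least squares cannot?

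We answer the first question positively when the exact latent coordinates are bi-Lipschitz and nearly linear in known features (Theorem 3.3). We answer the second positively for training with Gaussian gradient noise (Theorem 4.2).

### 1.1 Literature review and existing results

Four lines of work are relevant.

(i) Analyses of deep learning-based ROMs establish that good networks exist [1, 3, 4], or study minimizers of a training problem [5]; see also the survey [6]. In machine learning, the same three-network design is called a target-embedding autoencoder, and [7] proves a stability bound for its linear version. We know of no polynomial-time guarantee for joint training of a nonlinear POD-DL-ROM.

(ii) Our targets are vector-valued multi-index models. Guarantees for gradient descent on such models typically assume Gaussian or spherical inputs, and often train the layers in stages [8, 9]. Changing the loss or reusing data is known to help [10, 11]. For arbitrary input distributions, the Isotron [12] learns a scalar monotone function of one index. Theorem 3.3 allows any distribution, several indices and any bi-Lipschitz link, with all weights trained together.

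(iii) Oscillatory ridge functions are a known source of hardness for gradient methods [13, 14]. Lower bounds for noisy gradients are proved in [15] by comparison with uninformative labels, and we borrow both ideas. Noise-free stochastic gradient descent (SGD) is treated for particular model classes in [16]. Our example must be hard for the squared loss, even with data reuse, while remaining easy for the POD-DL-ROM loss.

(iv) Matching a function of the input to a function of the output goes back at least to [17]. We also adapt standard arguments on random features [18], the small motion of wide hidden layers [19], online gradient descent [20], and random projections of low-dimensional sets [21, 22]. The versions needed here are proved below.

### 1.2 Overall idea and paper structure

The latent penalty is minimized by $\phi=\Psi'=0$, so it seems to invite collapse. However, a perfect embedding provides a direction in weight space along which the penalty is almost flat. Gradient descent preserves the random initial component in that direction for a long time. Meanwhile, it removes the components of $\phi$ that cannot be predicted from the solution.

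The latent code thus becomes a random image of the solution manifold, with little noise. If the latent dimension is large enough, this image has few near self-intersections, and the decoder can invert it. The argument never uses a correlation between $q$ and the inputs. In our transport example, such correlations are exponentially small.

Section 2 specifies the training procedure, Section 3 proves convergence, and Section 4 proves the separation from supervised training. Two auxiliary results are proved in Appendix A.

## 2 An overview of POD-DL-ROM training

### 2.1 Problem formulation

Let $y=(\mu,t)$ have an arbitrary probability law $\rho$ on $\mathcal P\times\mathcal T$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm, and $\mathbb B^l$ for the closed unit ball of $\mathbb R^l$. All maps are assumed measurable.

The solution $u(y)$ lies in a Hilbert space and is scaled so that $0<u_{\min}\le\|u(y)\|\le1$. Let $V$ be an orthonormal POD basis of dimension $N$, fixed before the training set is drawn. Put $q=V^Tu$ and $\mathcal S_N=q(\mathcal P\times\mathcal T)\subset\mathbb B^N$. The relative error of a model $V\hat q$ satisfies

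$$
\mathcal E_R:=\Big(\int\frac{\|u-V\hat q\|^2}{\|u\|^2}\,d\rho\Big)^{1/2}\le\frac{\|u-VV^Tu\|_\rho}{u_{\min}}+\frac{\|q-\hat q\|_\rho}{u_{\min}} .
$$

The first term is analyzed in [1]. Our subject is the second, for the network that training produces.

The inputs enter through a fixed feature vector $\xi(y)\in\mathbb B^d$. It may consist of the rescaled parameters and time, of monomials in them, or of the outputs of frozen layers.

### 2.2 Architecture, initialization and optimization

Let $\sigma$ be the ELU activation: $\sigma(s)=s$ for $s\ge0$ and $\sigma(s)=e^s-1$ for $s<0$. Both $\sigma$ and $\sigma'$ are 1-Lipschitz, and $|\sigma(s)|\le|s|$. Writing $\bar z=(z,1)$, we set

$$
\phi(y)=U_1\sigma(W_1\bar\xi(y)),\qquad \Psi'(q)=U_2\sigma(W_2\bar q),\qquad \Psi(z)=U_3\sigma(W_3\bar z).
$$

The hidden widths are $m,m,m'$, the latent dimension is $n$, and $\hat q=\Psi\circ\phi$. The vector $\vartheta$ collects all six matrices. The per-example loss is that of [1], with equal weights:

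$$
\mathcal L(\vartheta;y,q)=\tfrac12|\Psi(\phi(y))-q|^2+\tfrac12|\phi(y)-\Psi'(q)|^2. \tag{1}
$$

Given independent samples $y_1,\dots,y_{N_s}\sim\rho$, we perform $K$ steps of

$$
\vartheta_{j+1}=\vartheta_j-\eta\Big(\frac1{N_s}\sum_{i=1}^{N_s}\nabla_\vartheta\mathcal L(\vartheta_j;y_i,q(y_i))+\mathfrak e_j\Big),\qquad|\mathfrak e_j|\le\tfrac12. \tag{2}
$$

The perturbations $\mathfrak e_j$ are arbitrary, and $\mathfrak e_j=0$ gives plain gradient descent. We denote by $\hat q_j$ the model at step $j$.

Let $\pi_l$ be the uniform law of $(v,s)$ on $\mathbb S^{l-1}\times[-2,2]$. The initialization uses scales $\alpha,\beta,h>0$ and a matrix $S\in\mathbb R^{N'\times N}$ of operator norm at most 1. All draws are independent:

- the rows of $W_1$ are $(\beta v,s)$, with $(v,s)\sim\pi_d$;
- the rows of $W_2$ are $(S^Tv,s)$, with $(v,s)\sim\pi_{N'}$;
- the rows of $W_3$ are $(hv/\alpha,s)$, with $(v,s)\sim\pi_n$;
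- the entries of $U_1$ are $\mathcal N(0,\alpha^2/m)$, while $U_2=0$ and $U_3=0$.

## 3 Main results

We work under two assumptions, with a constant $L\ge1$.

**Assumption 1 (Perfect embedding).** There is a map $\Psi'_*:\mathcal S_N\to\mathbb B^k$ such that

$$
L^{-1}|q-q'|\le|\Psi'_*(q)-\Psi'_*(q')|\le L|q-q'|\qquad\forall q,q'\in\mathcal S_N.
$$

**Assumption 2 (Reduced map).** There is $A_\circ\in\mathbb R^{k\times d}$ with $|A_\circ|\le L$ and $|\Psi'_*(q(y))-A_\circ\xi(y)|\le r_0$ for all $y$.

Assumption 1 is the perfect embedding assumption of [1], with Lipschitz continuity in place of differentiability. Assumption 2 says that linear regression would fit the reduced map if the latent coordinates were observed. Neither $\Psi'_*$ nor $A_\circ$ is known to the algorithm.

For example, the solutions of $\partial_tu=c(\mu,t)\mathcal N(u)$ with a fixed initial datum depend only on $\int_0^tc$. Suppose that the projected orbit is bi-Lipschitz in this variable, and that $c$ is a polynomial of bounded degree in $p$ parameters and time. Then both assumptions hold with $k=1$, $r_0=0$ and polynomially many monomial features.

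Covering $\mathbb B^k$ by balls shows that, for $0<\varrho\le1$,

$$
\mathcal S_N\text{ has a partition into at most }(5L/\varrho)^k\text{ cells of diameter at most }\varrho. \tag{3}
$$

We shall also use the bound

$$
\mathbb P\{|z|\le\varrho\}\le(\varrho/s)^l\qquad\text{for }z\sim\mathcal N(0,s^2I_l). \tag{4}
$$

Let $\mathcal F_l(Q)$ be the class of vector-valued functions $f(z)=\int g(v,s)\sigma(v\cdot z+s)\,d\pi_l$ with $\sup|g|\le Q$. Such a function satisfies $|f(z)|\le Q(2+|z|)$. For independent $(v_i,s_i)\sim\pi_l$, it also satisfies

$$
\mathbb E\Big|\frac1m\sum_{i=1}^m g(v_i,s_i)\sigma(v_i\cdot z+s_i)-f(z)\Big|^2\le\frac{Q^2(2+|z|)^2}m. \tag{5}
$$

We treat two cases together.

- **Case I (Lipschitz encoder).** Here $n\ge18k^2$, $N'=4k$ and $S=\Gamma/|\Gamma|$, with $\Gamma$ a standard Gaussian matrix. We set $\kappa=8k+8$.
- **Case II (regular encoder).** Here $n\ge2k+1$, $S=I_N$, and $\Psi'_*$ is the restriction of an element of $\mathcal F_N(L)$. We set $\kappa=1$.

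In both cases $n\ge k(1+\kappa)+1$. Given $\varepsilon,\delta\in(0,1)$, put $X=2dNL/(\varepsilon\delta)$. We call a quantity *polynomial* if it is at most $X^C$. In this section, constants $C$ depend only on $n$.

The proofs of the next two results are in Appendix A.

**Proposition 3.1.** *There are constants $C_l\ge1$, independent of the output dimension, with the following properties.*

*(a) A smooth function on $\mathbb R^l$ whose partial derivatives of orders $0,\dots,l+4$ have norm at most $Q$ agrees on $\mathbb B^l$ with an element of $\mathcal F_l(C_lQ)$.*

*(b) Let $\zeta_\ell\in\mathbb R^l$ be finitely many centers with values $|f_\ell|\le1$, and let $0<\varrho\le1$. There is $f\in\mathcal F_l(C_l\varrho^{-l-4})$ such that, whenever $z\in\mathbb B^l$ and $|z-\zeta_\ell|\le\varrho$,*

$$
f(z)\in\operatorname{conv}\{f_{\ell'}:|\zeta_{\ell'}-\zeta_\ell|\le4\varrho\}.
$$

In particular, Case II covers every smooth encoder, with a value of $L$ that may depend on $N$.

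**Proposition 3.2.** *Under Assumption 1, in either case, there is a polynomial $Q_0\ge dL$ with the following property. For each $r\in(0,1]$, with probability at least $1-2\delta$ over $S$, some $f\in\mathcal F_{N'}(Q_0r^{-\kappa})$ satisfies $|f(Sq)-\Psi'_*(q)|\le r$ on $\mathcal S_N$.*

### 3.1 Upper bound for the error after training

**Theorem 3.3.** *In Case I or Case II, there are $C=C(n)$ and hyperparameters*

$$
m,\ m',\ K,\ \alpha,\ \beta^{-1},\ h^{-1},\ \eta^{-1}\le X^C,
$$

*depending only on $k,n,d,N,L,\varepsilon,\delta$, with the following property. Let $\rho$ be arbitrary, let Assumptions 1 and 2 hold with $r_0\le X^{-C}$, and let $N_s\ge X^C$. With probability at least $1-\delta$ over the initialization and the snapshots, every sequence (2) satisfies*

$$
\frac1K\sum_{j=0}^{K-1}\|q-\hat q_j\|_\rho^2\le\varepsilon^2 .
$$

The proof occupies the rest of this section. For a small $r>0$, define

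$$
\beta=\frac{r^\kappa}{Q_0},\quad \tau=\Big(\frac{\varepsilon}{32L\beta r}\Big)^2,\quad \nu=\frac{50\sqrt d\,Lr}{\varepsilon^2},\quad h=\frac{4\sqrt n\,\beta\nu}{\varepsilon},\quad\chi=\frac{\varepsilon^2}{72dL^4}.
$$

Here $\tau$ is a rescaled training time, while $\beta\chi$ and $\beta\nu$ will measure the signal and the noise in the latent code. Choose $r$ so that

$$
r\le\frac{\varepsilon}{32L},\qquad h\le\varepsilon,\qquad\Big(\frac{5L}{\beta\nu}\Big)^k\Big(\frac{4h}{\beta\chi}\Big)^n\le\varepsilon^2. \tag{6}
$$

The last left-hand side is a polynomial quantity times $r^{\,n-k(1+\kappa)}\le r$. Hence $1/r$ can be taken polynomial. We require $r_0\le r$, and note that $\tau\ge1$ and $\beta\nu\le\varepsilon$. Next set

$$
J=\Big\lceil\frac3{\beta\nu\varepsilon^2}\Big\rceil,\quad Q=C_nh^{-2n-8},\quad\Lambda=\Big\lceil\frac{J^2Q^2}{\varepsilon^4}\Big\rceil,\quad\tau'=\Lambda\tau,\quad\alpha^2=\frac{200\,Q\tau\sqrt{2\tau'}}{\varepsilon}.
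$$

Finally, $m$, then $K$, then $N_s$ are taken polynomially large, with $K$ a multiple of $J$. We put

$$
m'=\Lambda m,\qquad\gamma=\tau/K\le1/18,\qquad\gamma'=\Lambda\gamma\le1,\qquad\eta=\gamma/m .
$$

### 3.2 The latent loss removes noise without collapsing

Using the initial hidden weights, define

$$
a(y)=m^{-1/2}\sigma(W_1\bar\xi(y)),\qquad b(y)=m^{-1/2}\sigma(W_2\bar q(y)),\qquad\psi=(a,-b).
$$

Then $|a|,|b|\le3$, and

$$
|a(y)-a(y')|\le2\beta,\qquad|b(y)-b(y')|\le|q(y)-q(y')|.
$$

Let $H=\int\psi\psi^Td\rho$ and $M=I-\gamma H$, so that $0\preceq M\preceq I$. The spectral theorem gives, for $j\ge j_0\ge1$,

$$
(I-M^j)^2\preceq\gamma jH,\qquad M^{2j}H\preceq\frac I{\gamma j},\qquad\|M^j-M^{j_0}\|_{\rm op}\le\frac{j-j_0}{j_0}. \tag{7}
$$

Put $\Theta=\sqrt m\,\alpha^{-1}[U_1,U_2]$, and let $P:\mathbb R^{2m}\to\mathbb R^m$ extract the first block. Initially $\Theta_0=A_0P$, where $A_0$ is a standard Gaussian $n\times m$ matrix. Training only $\Theta$, on only the population latent loss, would give the iterates $\Theta_0M^j$. The resulting code, divided by $\alpha$, would be

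$$
z_j(y)=A_0\Phi_j(y),\qquad\Phi_j(y)=PM^j(a(y),0).
$$

We study this code first. Section 3.4 shows that the true code stays close to it.

**Proposition 3.4.** *On an event of probability at least $1-4\delta$, determined by the draws defining $S,W_1,W_2$, the following hold:*

*(a) $|\Phi_j(y)-\Phi_j(y')|\ge\beta\chi$ whenever $j\le K$ and $|q(y)-q(y')|>\varepsilon$;*

*(b) $\|PM^j\psi\|_\rho\le\beta\nu$ whenever $j\ge\varepsilon^2K$.*

*Proof.* We first construct an almost flat direction. Let $Z\in\mathbb R^{m\times(d+1)}$ have rows $m^{-1/2}(\sigma'(s_i)v_i,\sigma(s_i))$, built from the draws defining $W_1$. By Taylor's formula,

$$
|a(y)-Z(\beta\xi(y),1)|\le\beta^2/2. \tag{8}
$$

We have $\mathbb Ev=0$, $\mathbb Evv^T=I/d$, and both $\mathbb E\sigma'(s)^2$ and $\mathbb E\sigma(s)^2$ are at least $1/2$. Thus $\mathbb EZ^TZ\succeq I/(2d)$. Also $\mathbb E|Z^TZ-\mathbb EZ^TZ|^2\le25/m$. For $m\ge400d^2/\delta$, it follows that $Z^TZ\succeq I/(4d)$ with probability at least $1-\delta$.

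On this event, $A_*=[A_\circ/\beta,\,0](Z^TZ)^{-1}Z^T$ has norm at most $2\sqrt dL/\beta$. By (8) and Assumption 2,

$$
|A_*a(y)-\Psi'_*(q(y))|\le\sqrt dL\beta+r_0\le2r\qquad\forall y. \tag{9}
$$

Let $g$ be the density of the function in Proposition 3.2. Let $B_*$ have columns $m^{-1/2}g(v_i,s_i)$, built from the draws defining $W_2$. Then $|B_*|\le1/\beta$. For $m\ge9/(\beta^2r^2\delta)$, (5) and Markov's inequality give $\|B_*b-\Psi'_*(q)\|_\rho\le2r$, outside a further event of probability $\delta$. Hence $\Theta_*=[A_*,B_*]$ satisfies

$$
|\Theta_*|\le3\sqrt dL/\beta,\qquad\|\Theta_*\psi\|_\rho\le4r .
$$

To prove (a), let $\Delta=(a(y)-a(y'),0)$, so that $|\Delta|\le2\beta$. By (9), $|\Theta_*\Delta|\ge\varepsilon/L-4r\ge3\varepsilon/(4L)$. By (7),

$$
|\Theta_*(I-M^j)|\le\sqrt\tau\,\|\Theta_*\psi\|_\rho\le\frac{\varepsilon}{8L\beta}.
$$

Therefore $|\Theta_*M^j\Delta|\ge\varepsilon/(2L)$. Since $\Delta$ is supported in the first block,

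$$
\frac{\varepsilon^2\beta^2}{36dL^4}\le|M^j\Delta|^2\le\Delta\cdot M^j\Delta\le2\beta\,|PM^j\Delta|,
$$

which is (a).

To prove (b), let $\Pi$ be the orthogonal projector onto the range of $Z$. Its rank is $d+1$, so (7) gives $\|\Pi PM^j\psi\|_\rho^2\le(d+1)/(\gamma j)$. From $M^{2j}H\preceq H$ and (8),

$$
\|(I-\Pi)PM^j\psi\|_\rho\le\|(I-\Pi)a\|_\rho\le\beta^2\le\beta r .
$$

For $j\ge\varepsilon^2K$, the two squared norms add up to at most $2048\,dL^2\beta^2r^2/\varepsilon^4+\beta^2r^2\le\beta^2\nu^2$. ∎

### 3.3 The latent code can be decoded

Divide $\{0,\dots,K-1\}$ into $J$ consecutive blocks of equal length. Using the draws defining $W_3$, set

$$
\tilde c_j(y)=(m')^{-1/2}\big(\sigma(hv_i\cdot z_j(y)+s_i)\big)_{i\le m'} .
$$

**Proposition 3.5.** *With probability at least $1-5\delta$, there are matrices $D_j^*\in\mathbb R^{N\times m'}$, constant on each block, such that $|D_j^*|\le Q$ and*

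$$
\frac1K\sum_{j<K}\|D_j^*\tilde c_j-q\|_\rho^2\le C\varepsilon^2/\delta .
$$

*Proof.* Condition on draws in the event of Proposition 3.4. The matrix $A_0$ is still standard Gaussian. On blocks starting before $\varepsilon^2K$, take $D_j^*=0$. These blocks contribute at most $\varepsilon^2+1/J\le2\varepsilon^2$ to the average.

Fix a block starting at $j_0\ge\varepsilon^2K$. Use the partition (3) with $\varrho=\beta\nu$, discard cells of probability zero, and let $\ell(y)$ be the cell containing $q(y)$. For each cell, choose an input $y_\ell$ in it at which $|PM^{j_0}\psi|^2$ is at most its conditional mean over that cell. For $j$ in the block, write

$$
\Phi_j=PM^{j_0}\psi+PM^{j_0}(0,b)+(\Phi_j-\Phi_{j_0}).
$$

The first term has norm at most $\beta\nu$ in $L^2(\rho)$, and so does its value at $y_{\ell(y)}$. The second varies by at most $\beta\nu$ within a cell. The third is at most $3/(J\varepsilon^2)\le\beta\nu$, by (7). Hence

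$$
\|\Phi_j(\cdot)-\Phi_{j_0}(y_{\ell(\cdot)})\|_\rho\le4\beta\nu. \tag{10}
$$

Put $\zeta_\ell=z_{j_0}(y_\ell)$, and draw $y\sim\rho$ independently of $A_0$. Each of the following statements fails with probability at most $\varepsilon^2$.

- We have $|z_j(y)-\zeta_{\ell(y)}|\le h$. Indeed, by (10), the mean square of this distance is at most $16n\beta^2\nu^2=\varepsilon^2h^2$.
- Every $\ell'$ with $|\zeta_{\ell'}-\zeta_{\ell(y)}|\le4h$ satisfies $|q(y_{\ell'})-q(y_{\ell(y)})|\le\varepsilon$. Indeed, by Proposition 3.4(a) and (4), each $\ell'$ violates this with probability at most $(4h/(\beta\chi))^n$. Now sum over the cells and use (6).

Apply Proposition 3.1(b) with centers $h\zeta_\ell$, values $q(y_\ell)$ and radius $h^2$. It gives a function $f\in\mathcal F_n(Q)$, the same for the whole block. If $|hz_j(y)|\le1$ and both statements hold, then $|f(hz_j(y))-q(y)|\le2\varepsilon$. The construction in Appendix A also gives $|f|\le1$ on $\mathbb B^n$, so this error is at most 2 whenever $|hz_j(y)|\le1$.

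If $|hz_j(y)|>1$, the squared error is at most $16Q^2|hz_j(y)|^{4n+18}$. For fixed $y$, the vector $z_j(y)$ is centered Gaussian with covariance at most $9I_n$. This event therefore contributes at most $CQ^2h^{4n+18}\le Ch^2$. Altogether,

$$
\mathbb E\|f(hz_j)-q\|_\rho^2\le C\varepsilon^2 .
$$

The density $g$ of $f$ is independent of the draws defining $W_3$. Let $D_j^*$ have columns $(m')^{-1/2}g(v_i,s_i)$. Then $|D^*_j|\le Q$, and (5) gives

$$
\mathbb E\|D_j^*\tilde c_j-f(hz_j)\|_\rho^2\le CQ^2/m'\le\varepsilon^2.
$$

Average over $j$ and apply Markov's inequality. ∎

### 3.4 Proof of Theorem 3.3

We work on the event of Proposition 3.5, intersected with $\{|A_0|^2\le nm/\delta\}$. The intersection has probability at least $1-6\delta$. In Steps 1–4, we suppose that each update uses the population gradient, with an error of norm at most 1. Step 5 justifies this. The notation $O(\cdot)$ hides polynomial factors independent of $m$ and $K$.

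Let $D=\sqrt{m'}\,U_3$. Write $a_j,\psi_j,H_j$ for the quantities of Section 3.2 computed with the hidden weights at step $j$. Put

$$
c_j=(m')^{-1/2}\sigma(W_{3,j}\bar\phi_j),\qquad\hat q_j=D_jc_j,\qquad\mathcal E_j=\|\hat q_j-q\|_\rho .
$$

We prove by induction on $j\le K$ that

$$
|W_{l,j}-W_{l,0}|\le m^{-1/4}\ \ (l=1,2,3),\qquad|D_j|^2\le2\tau',\qquad|\Theta_j-\Theta_0M^j|\le\frac{\varepsilon}{8Q}. \tag{11}
$$

This is clear for $j=0$. Assume it holds up to step $j<K$.

*Step 1: the hidden layers.* Uniformly in $y$, (11) gives $|\psi_j-\psi|=O(m^{-3/4})$, and so $|a_j|\le4$. The quantities $|\Theta_j|$, $|\phi_j|$, $|\Psi'_j(q)|$, $|c_j|$ and $|\hat q_j|$ are $O(\sqrt m)$. Moreover, $|U_1|,|U_2|=O(1)$ and $|U_3|=O(m^{-1/2})$. For large $m$,

$$
\operatorname{Lip}(\Psi_j)\le|D_j|\,(h/\alpha+m^{-3/4})\le2|D_j|/\alpha. \tag{12}
$$

By the chain rule, the gradients of (1) with respect to $W_1$ and $W_2$ are bounded by

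$$
\sqrt2\,\big(|\hat q_j-q|\operatorname{Lip}(\Psi_j)+|\phi_j-\Psi'_j(q)|\big)\big(|U_1|+|U_2|\big),
$$

and the gradient with respect to $W_3$ by $|\hat q_j-q|\,|U_3|\,|\bar\phi_j|$. All three are $O(\sqrt m)$. Since $\eta K=\tau/m$, the hidden weights move by $O(m^{-1/2})$ in total. This proves the first bound in (11) at step $j+1$.

From (11) we also obtain $|\phi_j/\alpha-z_j|\le3\varepsilon/(8Q)+O(m^{-1/4})$. Consequently,

$$
|c_j-\tilde c_j|\le h|\phi_j/\alpha-z_j|+O(m^{-1/4})\le\varepsilon/Q. \tag{13}
$$

*Step 2: the decoder.* Its output matrix obeys

$$
D_{j+1}=D_j-\gamma'\Big(\int(D_jc_j-q)c_j^T\,d\rho+O(m^{-1/2})\Big).
$$

Choose $K$ so large that the bound $|c_j|=O(\sqrt m)$ implies $\gamma'\sup|c_j|^2\le1/4$. For any $D^*$ with $|D^*|\le Q$, we have

$$
2\langle D_jc_j-q,(D_j-D^*)c_j\rangle_\rho\ge\mathcal E_j^2-\|D^*c_j-q\|_\rho^2 .
$$

Expanding the square therefore gives, for large $m$,

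$$
|D_{j+1}-D^*|^2\le|D_j-D^*|^2-\tfrac{\gamma'}2\mathcal E_j^2+\gamma'\|D^*c_j-q\|_\rho^2+\gamma'\varepsilon^2. \tag{14}
$$

Taking $D^*=0$ and summing,

$$
|D_{j+1}|^2+\frac{\gamma'}2\sum_{i\le j}\mathcal E_i^2\le2\gamma'(j+1).
$$

This proves the second bound in (11). By the Cauchy–Schwarz inequality, it also gives $\gamma\sum_{i\le j}\mathcal E_i\le2\tau$.

*Step 3: the latent layer.* The population latent loss equals $\frac{\alpha^2}2\operatorname{tr}(\Theta H_j\Theta^T)$. Hence

$$
\Theta_{j+1}=\Theta_jM-\gamma\Theta_j(H_j-H)-\gamma\alpha^{-2}F_j+\gamma\,O(m^{-1/2}),
$$

where $F_j$ is the gradient of the reconstruction loss with respect to $\Theta$. By (12), $|F_j|\le8|D_j|\mathcal E_j$. Also $|\Theta_j(H_j-H)|=O(m^{-1/4})$. Since $M$ is a contraction,

$$
|\Theta_{j+1}-\Theta_0M^{j+1}|\le\frac{16\tau\sqrt{2\tau'}}{\alpha^2}+O(m^{-1/4})\le\frac{\varepsilon}{8Q}.
$$

This closes the induction.

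*Step 4: the error bound.* Sum (14) with $D^*=D_j^*$. On a block running from $j_0$ to $j_1-1$, the distance terms telescope to at most

$$
|D_{j_0}|^2-|D_{j_1}|^2+4Q\sqrt{2\tau'} .
$$

Summing over blocks and using (13) and Proposition 3.5, we get

$$
\frac1K\sum_{j<K}\mathcal E_j^2\le\frac2K\sum_{j<K}\|D_j^*c_j-q\|_\rho^2+2\varepsilon^2+\frac{8\sqrt2\,JQ}{\sqrt{\tau'}}\le\frac{C\varepsilon^2}{\delta}.
$$

*Step 5: sampling.* Weights satisfying (11) lie in a deterministic ball $\mathcal B$ of polynomial radius and dimension. On $\mathcal B$, the gradient of (1) is bounded and Lipschitz in $\vartheta$ with polynomial constants, uniformly over $\xi\in\mathbb B^d$ and $q\in\mathbb B^N$.

Apply Hoeffding's inequality to each coordinate of the gradient, on a sufficiently fine net of $\mathcal B$ with at most $\exp(X^C)$ points. For all $N_s$ above a polynomial threshold, with probability at least $1-\delta$, the empirical and population gradients differ by at most $1/2$ throughout $\mathcal B$. Thus (11) at step $j$ ensures that the total gradient error at that step is at most 1, as the induction required.

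The total failure probability is at most $7\delta$. Replacing $\delta$ by $\delta/7$, and $\varepsilon$ by a small multiple of $\varepsilon\sqrt\delta$, completes the proof. ∎

**Remark 1.** The exponent $C(n)$ is large, and the theorem does not recommend practical hyperparameters. Although all weights are trained, the matrices $W_l$ move little. Features are learned through $U_1$, which is an inner layer of the online model $\Psi\circ\phi$.

## 4 Comparative analysis with supervised strategies

### 4.1 A family of transport problems

Let $\rho$ be uniform on $[-1,1]^p\times[0,\frac12]$. For an unknown $w\in\mathcal W=[-\frac1{2p},\frac1{2p}]^p$, consider the $2\pi$-periodic problem

$$
\partial_tu+\partial_xu=0,\qquad u(x,\mu,0)=u_0(x-w\cdot\mu),\qquad u_0(x)=\frac{\cos\lambda_1x+\cos\lambda_2x}{\sqrt{2\pi}}, \tag{15}
$$

with $\lambda_1=10p$ and $\lambda_2=10p^2+1$. All solutions have unit norm in $L^2(0,2\pi)$. They span a four-dimensional space independent of $w$, and we take its Fourier basis as $V$. There is no projection error, and

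$$
q_w=\mathsf q(\lambda_1\theta_w,\lambda_2\theta_w),\qquad\theta_w(y)=w\cdot\mu+t\in[-\tfrac12,1],
$$

where $\mathsf q(\varphi)=2^{-1/2}(\cos\varphi_1,\sin\varphi_1,\cos\varphi_2,\sin\varphi_2)$.

We compare losses within one class of algorithms.

**Definition 4.1.** Consider a per-example loss with $|\nabla_\vartheta\mathcal L(\vartheta;y,q)|\le G(\vartheta)$ for all $y$ and all $q\in\mathbb B^4$, where $0<G(\vartheta)<\infty$. A *noisy gradient method* fixes, possibly at random, a list of snapshot indices $i_1,i_2,\dots$ in which each index occurs at most $R$ times. At query $j$, it chooses $\vartheta_j$ using the earlier answers and receives

$$
\nabla_\vartheta\mathcal L(\vartheta_j;y_{i_j},q(y_{i_j}))+\sqrt{2R/p}\;G(\vartheta_j)\,Z_j,
$$

with independent standard Gaussian vectors $Z_j$. It has no other access to the $N_s$ independent snapshots. Its output is any function of the answers and of its own randomness.

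The definition permits arbitrary initializations, batch sizes and update rules, including Adam. Averaging a batch of $B$ answers reduces the noise per coordinate to $G\sqrt{2R/(pB)}$.

### 4.2 POD-DL-ROMs vs POD+DNNs: a matter of training

**Theorem 4.2.** *Consider the problems (15).*

*(a) Let $F_\vartheta(y)\in L^2(0,2\pi)$ be any model differentiable in $\vartheta$, with the supervised loss $\frac12\|F_\vartheta(y)-Vq\|^2$. If $w$ is uniform on $\mathcal W$, then every noisy gradient method for this loss satisfies*

$$
\mathbb P\{\mathcal E_R\le\tfrac12\}\le10\,p\,N_s\,e^{-p/4}.
$$

*(b) For $\varepsilon,\delta\in(0,1)$, there is a noisy gradient method for the POD-DL-ROM loss (1), with $n=3$, such that $\mathbb P\{\mathcal E_R\le\varepsilon\}\ge1-\delta$ for every $w\in\mathcal W$. It uses at most $(2p/(\varepsilon\delta))^C$ weights, queries and snapshots, where $C$ is absolute.*

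Part (a) places no restriction on the size or type of the model. It applies to POD+DNNs, POD-DeepONets, residual networks and convolutional networks, which are the competitors examined in [1].

*Proof of (b).* Identify $\sqrt2\,q$ with $(\zeta_1,\zeta_2)\in\mathbb C^2$. On the solution manifold, $\zeta_2\zeta_1^{-p}=e^{i\theta_w}$. Let $\varsigma$ be a smooth function equal to $\arcsin$ on $[-\sin1,\sin1]$. Let $\chi_0$ be a smooth cutoff supported in $[\frac12,2]$, with $\chi_0(1)=1$. Then

$$
\Psi'_*(q)=\chi_0(|\zeta_1|)\,\chi_0(|\zeta_2|)\,\varsigma\Big(\operatorname{Im}\Big[\frac{\zeta_2}{|\zeta_2|}\Big(\frac{\zeta_1}{|\zeta_1|}\Big)^{-p}\Big]\Big)
$$

satisfies $\Psi'_*(q_w)=\theta_w$. Its derivatives up to order 8 are bounded by $Cp^8$, and $q_w$ is a $\lambda_2$-Lipschitz function of $\theta_w$.

Take $\xi=(\mu,t)/\sqrt{p+1}$ and $A_\circ=\sqrt{p+1}\,(w,1)$. By Proposition 3.1(a), we are in Case II, with $k=1$, $n=3$, $r_0=0$ and $L=Cp^8$.

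Run (2) with the averaged noisy answers, so that $R=K$. On the ball $\mathcal B$, we can take $G$ to be a polynomial constant. The averaged noise then has mean square $2KG^2\dim\vartheta/(pN_s)$. For polynomially large $N_s$, its norm is at most $1/2$ at all $K$ steps, with probability at least $1-\delta/3$. Apply Theorem 3.3 with accuracy $\varepsilon\sqrt{\delta/3}$ and failure probability $\delta/3$, and output a uniformly random iterate. Markov's inequality concludes the proof. ∎

*Proof of (a).* We condition on the method's own randomness.

*Step 1: small correlations.* Let $f\in L^2(\rho;\mathbb C)$ and $|\omega|\ge9p$. The density of $w$ is $p^p$ and that of $\mu$ is $2^{-p}$. Integrating in $t$ and applying Plancherel's theorem in $\mu$ gives

$$
\mathbb E_w\Big|\int fe^{i\omega\theta_w}d\rho\Big|^2\le\Big(\frac{\pi p}{|\omega|}\Big)^p\|f\|_\rho^2\le e^{-p}\|f\|_\rho^2. \tag{16}
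$$

In particular, for every $\mathbb R^4$-valued $f$,

$$
\mathbb E_w\langle f,q_w\rangle_\rho^2\le e^{-p}\|f\|_\rho^2. \tag{17}
$$

For $\mathbf l\in\mathbb Z^2$, put $\omega_{\mathbf l}=l_1\lambda_1+l_2\lambda_2=10p(l_1+pl_2)+l_2$. If $0<|\mathbf l|_1\le p$, then $l_1+pl_2\ne0$, and therefore $|\omega_{\mathbf l}|\ge9p$.

*Step 2: reduction to one snapshot.* Divide each answer by its noise level. It becomes $Y_j=g_j(y_{i_j},q_{i_j})+Z_j$, where the function $g_j$ is determined by the earlier answers and $|g_j|^2\le p/(2R)$ for $q\in\mathbb B^4$.

For the supervised loss, $g_j$ is *affine in $q$*. Comparing $q$ with $-q$ shows that its linear part has squared operator norm at most $p/(2R)$. Extend $g_j$ to $q\in\mathbb C^4$ and define, with the bilinear dot product,

$$
\mathsf L_i(y,q)=\exp\sum_{j:\,i_j=i}\Big(Y_j\cdot g_j(y,q)-\tfrac12\,g_j(y,q)\cdot g_j(y,q)\Big).
$$

Let $\mathbb P_w$ be the law of the answers. Let $\mathbb P_0$ be their law when each label is replaced by $\mathsf q(\varphi)$, for an independent uniform phase $\varphi\in[0,2\pi]^2$. Let $\mathbb Q$ be the law of pure noise. Since the snapshots are independent, $d\mathbb P_w/d\mathbb Q=\prod_iI_i^w$ and $d\mathbb P_0/d\mathbb Q=\prod_iI_i^0$, where

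$$
I_i^w=\int\mathsf L_i(y,q_w(y))\,d\rho,\qquad I_i^0=\mathbb E_\varphi\int\mathsf L_i(y,\mathsf q(\varphi))\,d\rho .
$$

For $x_i\ge0$, one has $(1-\prod x_i)_+\le\sum|1-x_i|$. Taking $x_i=I_i^w/I_i^0$ and integrating against $\mathbb P_0$ bounds the total variation distance:

$$
d_{TV}(\mathbb P_w,\mathbb P_0)\le\sum_{i=1}^{N_s}\mathbb E_{\mathbb Q_i}|I_i^w-I_i^0|,\qquad d\mathbb Q_i=\prod_{i'\ne i}I_{i'}^0\,d\mathbb Q. \tag{18}
$$

The probability law $\mathbb Q_i$ does not depend on $w$. Under it, each answer concerning snapshot $i$ is standard Gaussian given the past.

*Step 3: Fourier expansion of the likelihood.* Suppose the real vectors $f_j$ are determined by the earlier answers. Successive conditioning gives

$$
\mathbb E_{\mathbb Q_i}\exp\sum_{j:\,i_j=i}\big(Y_j\cdot f_j-\tfrac12|f_j|^2\big)=1 .
$$

Using $f_j=2g_j$ and $f_j=\operatorname{Re}g_j$, respectively, we obtain

$$
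\mathbb E_{\mathbb Q_i}\mathsf L_i(y,q)^2\le e^{p/2}\ \ (q\in\mathbb B^4),\qquad\mathbb E_{\mathbb Q_i}|\mathsf L_i(y,q)|\le e^{p|\operatorname{Im}q|^2/4}\ \ (q\in\mathbb C^4). \tag{19}
$$

The function $\varphi\mapsto\mathsf L_i(y,\mathsf q(\varphi))$ is entire and periodic. Write its Fourier series as $\sum_{\mathbf l}c_{\mathbf l}(y)e^{i\mathbf l\cdot\varphi}$. Then

$$
I_i^w-I_i^0=\sum_{\mathbf l\ne0}\int c_{\mathbf l}\,e^{i\omega_{\mathbf l}\theta_w}\,d\rho .
$$

There are at most $4p^2$ indices with $0<|\mathbf l|_1\le p$. By (16), the Cauchy–Schwarz inequality, Parseval's identity and (19), their contribution to $\mathbb E_w\mathbb E_{\mathbb Q_i}|I_i^w-I_i^0|$ is at most

$$
2p\,e^{-p/2}\Big(\mathbb E_{\mathbb Q_i}\sum_{\mathbf l}\|c_{\mathbf l}\|_\rho^2\Big)^{1/2}\le2p\,e^{-p/4}.
$$

For the other indices, shift the contour defining $c_{\mathbf l}$ to $\operatorname{Im}\varphi=-(\operatorname{sgn}l_1,\operatorname{sgn}l_2)$. There $|\operatorname{Im}\mathsf q|^2\le\sinh^21<1.4$, so (19) gives $\mathbb E_{\mathbb Q_i}|c_{\mathbf l}(y)|\le e^{0.35p-|\mathbf l|_1}$. These indices contribute at most

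$$
\sum_{s>p}4s\,e^{0.35p-s}\le7p\,e^{-0.65p}.
$$

By (18), we conclude that $\mathbb E_w\,d_{TV}(\mathbb P_w,\mathbb P_0)\le9pN_se^{-p/4}$.

*Step 4: conclusion.* Let $\hat q$ be the POD coefficients of the output. If $\mathcal E_R\le1/2$, then $\|\hat q-q_w\|_\rho\le1/2$. Since $\|q_w\|_\rho=1$, this implies $\langle\hat q/\|\hat q\|_\rho,q_w\rangle_\rho^2\ge3/4$. Under $\mathbb P_0$, the output is independent of $w$, so by (17) this event has probability at most $\frac43e^{-p}$. Adding the total variation bound proves (a). ∎

**Remark 2.** Methods with a fixed kernel fail on (15) even without noise. By (17), the projection of $q_w$ onto a $D$-dimensional function space chosen independently of $w$ has mean squared norm at most $De^{-p}$. POD combined with fixed-kernel regression produces a function in such a space, with $D\le4N_s$. It therefore also needs exponentially many snapshots.

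**Remark 3.** Theorem 4.2(a) does not cover noise-free SGD. Some restriction on precision is to be expected in a result about all architectures, since specially designed networks trained by precise SGD can emulate general learning algorithms [15].

## Conclusions

When the perfect embedding is bi-Lipschitz and its coordinates are nearly linear in known features, gradient descent trains a suitably initialized POD-DL-ROM at polynomial cost, for fixed latent dimension and any parameter distribution. Under the gradient noise of Definition 4.1, removing the encoder can raise the number of snapshots from polynomial to exponential, whatever architecture is used instead. In this setting, the results confirm the suggestion of [1] that the encoder matters through training.

Several questions remain open. We do not know whether $n=2k+1$ suffices for all Lipschitz encoders, or whether the last iterate always obeys the error bound. It would also be useful to learn the features $\xi$, and to reduce the exponents to a practical range.

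## Appendix A Additional proofs

### A.1 Proof of Proposition 3.1

(a) Multiply the function by a fixed smooth cutoff equal to 1 on $\mathbb B^l$, and call the product $F$. Integration by parts gives $|\hat F(\omega)|\le CQ(1+|\omega|)^{-l-4}$, with $C$ depending only on $l$. Fourier inversion in polar coordinates yields

$$
F(z)=\int_{\mathbb S^{l-1}}G_v(v\cdot z)\,dv,\qquad G_v(s)=(2\pi)^{-l}\operatorname{Re}\int_0^\infty\hat F(\lambda v)e^{i\lambda s}\lambda^{l-1}d\lambda .
$$

The derivatives of $G_v$ up to order 3 are bounded by $CQ$. Multiply $G_v$ by a fixed cutoff equal to 1 on $[-1,1]$ and supported in $(-2,2)$. This does not alter the representation on $\mathbb B^l$.

In the sense of distributions, $\sigma''(s)=e^s\mathbf 1_{s<0}$, and so $\sigma''-\sigma'''$ is the Dirac mass at 0. Consequently,

$$
G_v(x)=\int_{-2}^2(G_v''-G_v''')(-s)\,\sigma(x+s)\,ds .
$$

Substituting this identity and normalizing the measure proves (a).

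(b) Let $F_0(z)$ be the value attached to the center nearest to $z$, with ties broken by index. Let $F$ be the convolution of $F_0$ with a standard nonnegative mollifier of radius $\varrho$. Then $|F|\le1$, and its derivatives up to order $l+4$ are bounded by $C\varrho^{-l-4}$.

Suppose that $|z-\zeta_\ell|\le\varrho$ and $|z'-z|\le\varrho$. The center nearest to $z'$ is within $2\varrho$ of $z'$, hence within $4\varrho$ of $\zeta_\ell$. Thus $F(z)$ lies in the stated convex hull. Now apply (a). ∎

### A.2 Proof of Proposition 3.2

In Case II, take $Q_0=dL$. In Case I, use the partition (3) with

$$
\varrho=\frac{\delta^2r^2}{1280\,kNL^3},
$$

and choose a point $q_\ell$ in each cell. With probability at least $1-\delta$, we have $|\Gamma|\le\Gamma_0:=\sqrt{4kN/\delta}$. By (4), the probability that some pair with $|q_\ell-q_{\ell'}|>r/(2L)$ has $|\Gamma(q_\ell-q_{\ell'})|\le4\varrho\Gamma_0$ is at most

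$$
(5L/\varrho)^{2k}(8\varrho\Gamma_0L/r)^{4k}=\delta^{2k}\le\delta .
$$

Hence, with probability at least $1-2\delta$, the inequality $|Sq_\ell-Sq_{\ell'}|\le4\varrho$ implies $|\Psi'_*(q_\ell)-\Psi'_*(q_{\ell'})|\le r/2$.

Apply Proposition 3.1(b) with centers $Sq_\ell$, values $\Psi'_*(q_\ell)$ and radius $\varrho$. For $q$ in cell $\ell$, we have $|Sq|\le1$ and $|Sq-Sq_\ell|\le\varrho$. Therefore

$$
|f(Sq)-\Psi'_*(q)|\le r/2+L\varrho\le r .
$$

The density of $f$ is bounded by $C_{4k}\varrho^{-4k-4}$, which is a polynomial quantity times $r^{-8k-8}$. ∎
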